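\documentclass[final,1p,times,authoryear]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SO}{\mathit{SO}}
\newcommand{\Sp}{\mathit{Sp}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Cauchy Identities for the Compact Classical Groups by the Method of Images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sepehri's Cauchy identities evaluate the series $\sum_\lambda z^{|\lambda|}\chi_\lambda(g)\chi_\lambda(h)$, which arises in tests of uniformity on the compact classical groups. This paper gives a short proof of the identities for $\SO(2m+1)$ and $\Sp(2m)$, for $0<|z|<1$. After multiplication by the Weyl denominators, the series is an alternating sum of mirror images of the Poisson kernel of a torus. The closed forms then follow by subtracting two fractions. For $\SO(2m)$ the original statement needs a correction of normalization, and the same argument proves the corrected identity.
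\end{abstract}

\end{frontmatter}

\section{Introduction}

Take two rotations $g,h\in\SO(3)$, through angles $\theta,\phi\in(0,\pi]$. The irreducible characters of $\SO(3)$ are $so_k(g)=\sin((k+\frac12)\theta)/\sin(\theta/2)$. Writing a product of sines as a difference of cosines gives, for $|z|<1$,
\begin{align*}
\sum_{k\ge0}z^k so_k(g)\,so_k(h)=\frac{Q(\theta-\phi)-Q(\theta+\phi)}{2\sin(\theta/2)\sin(\phi/2)},
\qquad Q(\theta)=\sum_{k\ge0}z^k\cos\big((k+\tfrac12)\theta\big).
\end{align*}
The function $Q$ is a Poisson kernel with half-integer frequencies. The numerator therefore describes a source at $\phi$ together with a mirror image, of opposite sign, at $-\phi$.

The analogous series in rank $m$ is
\begin{align}\label{eq:series}
\sum_\lambda z^{|\lambda|}\chi_\lambda(g)\chi_\lambda(h),
\end{align}
where $\chi_\lambda$ is the character labeled by a partition $\lambda$ with at most $m$ parts. Such series are needed to compute the Sobolev test statistics of \citet{gine} for eigenvalue data. \citet{coram} used the classical Cauchy identity for this purpose on the unitary group. \citet{sepehriA} expressed (\ref{eq:series}) through an $m\times m$ determinant for the orthogonal and symplectic groups, and the resulting tests are studied in \citet{sepehriB}. As Sepehri notes, the symplectic identity also appears in \citet[Remark 7]{wheeler}, where Hall--Littlewood analogues are obtained from a lattice model.

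Sepehri's proof adapts a classical argument for Schur functions \citep[Section I.4]{macdonald}. For each type it adds four geometric series and expands a determinant as a sum of products of minors. It then reduces the Weyl denominator to a Vandermonde determinant by row operations. The shortest alternative known to me quotes the last two steps, as the Cauchy--Binet formula and the denominator formula; see \citet[Lemma 2.5 and (1.6)--(1.8)]{goltsblat} for suitable statements. \citet{balantekin} expand other class functions on these groups in the same way.

The proof below follows the $\SO(3)$ example instead. Up to a constant, $|\lambda|$ is the $\ell^1$ norm of the shifted weight $\lambda+\rho$, and this norm is invariant under the Weyl group. Hence the sum over partitions unfolds into a sum over a whole lattice, in which the coordinates are independent and each contributes a Poisson kernel. The unfolding takes one display, and it needs no quoted expansion theorem for determinants.

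The method of images is classical. It is the reflection principle of \citet{gessel}, and it is the usual way to treat the heat kernel of a compact group \citep{fegan}. The closest uses that I know are the heat-kernel determinants for the classical groups in \citet{cunden} and the alternating sums of \citet{graczyk}. The contribution here is to apply it to (\ref{eq:series}), with the $\ell^1$ norm in the role that the squared Euclidean norm plays for the heat kernel. This proves Sepehri's main theorem (Theorem \ref{thm:B}) and its symplectic counterpart (Theorem \ref{thm:C}) in full. His formula for $\SO(2m)$ is not correct as printed, and Theorem \ref{thm:D} gives the corrected statement.

\section{Background}

Throughout, $m\ge1$, the parameter $z$ is complex with $0<|z|<1$, and $\lambda$ runs over the partitions with at most $m$ parts. The group is $\SO(2m+1)$ (type B), $\Sp(2m)$ (type C) or $\SO(2m)$ (type D). Its elements $g$ and $h$ have eigenvalues $x_1^{\pm1},\dots,x_m^{\pm1}$ and $y_1^{\pm1},\dots,y_m^{\pm1}$, with an additional eigenvalue $1$ in type B. Fix square roots of $z$, the $x_i$ and the $y_j$, and form all half-integer powers from them. Write $x^\mu=\prod_i x_i^{\mu_i}$ and $\|\mu\|=\sum_i|\mu_i|$, and put
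\begin{gather*}
u_i=x_i+x_i^{-1},\qquad v_j=y_j+y_j^{-1},\qquad
\Delta(x)=\prod_{i<j}(u_i-u_j),\qquad \Delta(y)=\prod_{i<j}(v_i-v_j),\\
D_{ij}=(1-zx_iy_j)(1-zx_i^{-1}y_j)(1-zx_iy_j^{-1})(1-zx_i^{-1}y_j^{-1}).
\end{gather*}

The only results quoted are Weyl's character and dimension formulas \citep[Section 7.1]{goodman}. The character formula states that the irreducible character $\psi_\nu$ of highest weight $\nu$ satisfies
\begin{align}\label{eq:weyl}
\delta(x)\,\psi_\nu(g)=\sum_{w}\det(w)\,x^{w(\nu+\rho)},
\qquad \delta(x)=\prod_{\alpha>0}\big(x^{\alpha/2}-x^{-\alpha/2}\big).
\end{align}
Here $w$ runs over the Weyl group, $\alpha$ runs over the positive roots, and $\rho$ is half their sum. The dimension formula shows that $|\psi_\nu(g)|\le\psi_\nu(1)$ grows at most polynomially in $\nu$. Thus the character series below converge absolutely and uniformly in $g$ and $h$, and their sums are continuous.

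Set $\eps=\frac12,\,1,\,0$ in types B, C, D respectively, so that $\rho_i=m-i+\eps$ and $\|\rho\|=\binom m2+m\eps$. The positive roots are $e_i\pm e_j$ for $i<j$, together with $2\eps e_i$ in types B and C. The two factors of $\delta$ belonging to $e_i\pm e_j$ multiply to $u_i-u_j$. Hence $\delta=\Delta$ in type D, while
\begin{align}\label{eq:delta}
\delta(x)=\Delta(x)\prod_i\big(x_i^{\eps}-x_i^{-\eps}\big)\qquad\text{in types B and C.}
\end{align}
In types B and C the highest weights are the partitions $\lambda$, and the Weyl group is the group $W$ of all signed permutation matrices. The sum in (\ref{eq:weyl}) is then $A_{\lambda+\rho}(x)$, where
\begin{align*}
A_\mu(x)=\sum_{w\in W}\det(w)\,x^{w\mu}=\det\big(x_j^{\mu_i}-x_j^{-\mu_i}\big),
\qquad A_{w\mu}=\det(w)A_\mu .
\end{align*}

Finally, for $|t|=1$ define the Poisson kernel $P(t)=\sum_{k\in\eps+\Z}z^{|k|}t^k$. Its two halves are geometric series, which add up to
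\begin{align}\label{eq:poisson}
P(t)=\frac{z^{1/2}(1-z)(t^{1/2}+t^{-1/2})}{(1-zt)(1-z/t)}\quad(\eps=\tfrac12),
\qquad
P(t)=\frac{1-z^2}{(1-zt)(1-z/t)}\quad(\eps=0,1).
\end{align}

\section{Proofs of the Cauchy Identities}

The identities are stated with denominators cleared, so they hold for all $g$ and $h$. Dividing by $z^{\binom m2}\Delta(x)\Delta(y)$, when it is nonzero, gives the quotient form used by \citet{sepehriA}.

\begin{lemma}[\textsc{Method of images}]\label{lem:images}
In types B and C,
\begin{align*}
\det\big(P(x_iy_j)-P(x_i/y_j)\big)=z^{\|\rho\|}\,\delta(x)\,\delta(y)\sum_\lambda z^{|\lambda|}\psi_\lambda(g)\psi_\lambda(h).
\end{align*}
\end{lemma}

\begin{proof}
The lemma follows from (\ref{eq:weyl}) and the two equalities
\begin{align}\label{eq:unfold}
\det\big(P(x_iy_j)-P(x_i/y_j)\big)
=\sum_{\mu\in(\eps+\Z)^m}z^{\|\mu\|}x^\mu A_\mu(y)
=\sum_\lambda z^{|\lambda|+\|\rho\|}A_{\lambda+\rho}(x)A_{\lambda+\rho}(y).
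\end{align}
The middle sum converges absolutely because $|A_\mu|\le|W|$. Its general term is the determinant with entries $z^{|\mu_i|}\big((x_iy_j)^{\mu_i}-(x_i/y_j)^{\mu_i}\big)$. Summing over $\mu_i$ inside row $i$, for each $i$, gives the first equality.

For the second, $A_\mu=0$ unless the $|\mu_i|$ are distinct and nonzero, and every such $\mu$ is $w(\lambda+\rho)$ for exactly one pair $(w,\lambda)$. The corresponding term is $z^{|\lambda|+\|\rho\|}\det(w)\,x^{w(\lambda+\rho)}A_{\lambda+\rho}(y)$. Now sum over $w$.
\end{proof}

\subsection{Type B}

The following is Theorem 3.1 of \citet{sepehriA}, stated there for $0<z<1$.

\begin{theorem}[\textsc{Cauchy identity for $\SO(2m+1)$}]\label{thm:B}
Let $so_\lambda$ be the irreducible character of $\SO(2m+1)$ labeled by $\lambda$. For $g,h\in\SO(2m+1)$ and $0<|z|<1$,
\begin{align}\label{eq:B}
z^{\binom m2}\Delta(x)\Delta(y)\sum_\lambda z^{|\lambda|}so_\lambda(g)\,so_\lambda(h)
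=(1-z)^m\det\left(\frac{(1+z)^2+z(u_i+v_j)}{D_{ij}}\right).
\end{align}
\end{theorem}

\begin{proof}
Fix $i$ and $j$. Let $a$ and $b$ be the values of $t^{1/2}+t^{-1/2}$ at $t=x_iy_j$ and $t=x_i/y_j$, and let $r=(1+z)^2$. Since $(1-zt)(1-z/t)=r-z(t^{1/2}+t^{-1/2})^2$, formula (\ref{eq:poisson}) gives
\begin{align*}
\frac{P(x_iy_j)-P(x_i/y_j)}{z^{1/2}(1-z)}=\frac{a}{r-za^2}-\frac{b}{r-zb^2}=\frac{(a-b)(r+zab)}{D_{ij}}.
\end{align*}
Here $ab=u_i+v_j$ and $a-b=(x_i^{1/2}-x_i^{-1/2})(y_j^{1/2}-y_j^{-1/2})$. Insert this in Lemma \ref{lem:images}. The factors $z^{1/2}(a-b)$ come out of the rows and columns, and they cancel against $z^{m/2}$ and the products in (\ref{eq:delta}). This proves (\ref{eq:B}) when no $x_i$ or $y_j$ equals $1$, and the remaining cases follow by continuity.
\end{proof}

The identity for the full orthogonal group \citep[Corollary 3.3]{sepehriA} needs only a change of signs. Let $o_\lambda$ be the character of $O(2m+1)=\SO(2m+1)\times\{\pm I\}$ that extends $so_\lambda$ and satisfies $o_\lambda(-g)=(-1)^{|\lambda|}o_\lambda(g)$.

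\begin{cor}[\textsc{Cauchy identity for $O(2m+1)$}]
Let $g,h\in O(2m+1)$ have eigenvalues $x_i^{\pm1},\sigma$ and $y_j^{\pm1},\tau$, where $\sigma=\det g$ and $\tau=\det h$. For $0<|z|<1$,
\begin{align*}
z^{\binom m2}\Delta(x)\Delta(y)\sum_\lambda z^{|\lambda|}o_\lambda(g)\,o_\lambda(h)
=(1-\sigma\tau z)^m\det\left(\frac{(1+\sigma\tau z)^2+z(\tau u_i+\sigma v_j)}{D_{ij}}\right).
\end{align*}
\end{cor}

\begin{proof}
Apply (\ref{eq:B}) to $(\sigma g,\tau h,\sigma\tau z)$. This substitution changes neither $D_{ij}$ nor $z^{\binom m2}\Delta(x)\Delta(y)$.
\end{proof}

\subsection{Type C}

\begin{theorem}[\textsc{Cauchy identity for $\Sp(2m)$}]\label{thm:C}
Let $sp_\lambda$ be the irreducible character of $\Sp(2m)$ labeled by $\lambda$. For $g,h\in\Sp(2m)$ and $0<|z|<1$,
\begin{align*}
z^{\binom m2}\Delta(x)\Delta(y)\sum_\lambda z^{|\lambda|}sp_\lambda(g)\,sp_\lambda(h)
=(1-z^2)^m\det\left(\frac1{D_{ij}}\right).
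\end{align*}
\end{theorem}

\begin{proof}
Since $(1-zt)(1-z/t)=1+z^2-z(t+t^{-1})$, formula (\ref{eq:poisson}) gives
\begin{align*}
P(x_iy_j)-P(x_i/y_j)=\frac{z(1-z^2)(x_i-x_i^{-1})(y_j-y_j^{-1})}{D_{ij}}.
\end{align*}
Insert this in Lemma \ref{lem:images} and cancel as before. Continuity covers the cases in which some $x_i$ or $y_j$ is $\pm1$.
\end{proof}

\subsection{Type D}

In type D the highest weights are the partitions $\lambda$ and the vectors $\lambda^-=(\lambda_1,\dots,\lambda_{m-1},-\lambda_m)$. Following \citet{sepehriA}, let $\chi_\lambda=\psi_\lambda$ if $\lambda_m=0$, and $\chi_\lambda=\psi_\lambda+\psi_{\lambda^-}$ if $\lambda_m>0$. The images now keep their sign under a change of sign of a coordinate. Let $\pi(w)$ be the sign of the permutation underlying $w\in W$, and put
\begin{align*}
B_\mu(x)=\sum_{w\in W}\pi(w)\,x^{w\mu}=\det\big(x_j^{\mu_i}+x_j^{-\mu_i}\big),
\qquad B_{w\mu}=\pi(w)B_\mu .
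\end{align*}
The Weyl group is the subgroup of $W$ on which $\pi(w)=\det(w)$, so (\ref{eq:weyl}) reads $\Delta\psi_\nu=\frac12(B_{\nu+\rho}+A_{\nu+\rho})$. Changing the sign of $\mu_m$ fixes $B_\mu$ and negates $A_\mu$. Since $\rho_m=0$, it follows that
\begin{align}\label{eq:weylD}
\Delta\chi_\lambda=B_{\lambda+\rho}\quad(\lambda_m>0),
\qquad
\Delta\chi_\lambda=\tfrac12B_{\lambda+\rho}\quad(\lambda_m=0).
\end{align}
In particular $B_\rho=2\Delta$. The ratio $\tilde\chi_\lambda=B_{\lambda+\rho}/B_\rho$ is therefore $\chi_\lambda$ if $\lambda_m=0$, and $\frac12\chi_\lambda$ otherwise.

\begin{theorem}[\textsc{Cauchy identity for $\SO(2m)$}]\label{thm:D}
Let $g,h\in\SO(2m)$ and $0<|z|<1$, and put
\begin{align*}
X_{ij}=\frac1{1-zx_iy_j}+\frac1{1-zx_i^{-1}y_j}+\frac1{1-zx_iy_j^{-1}}+\frac1{1-zx_i^{-1}y_j^{-1}}.
\end{align*}
Then
\begin{align}
z^{\binom m2}\Delta(x)\Delta(y)\sum_\lambda z^{|\lambda|}\chi_\lambda(g)\chi_\lambda(h)&=\det(X_{ij}-3),\label{eq:D1}\\
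z^{\binom m2}\Delta(x)\Delta(y)\sum_\lambda z^{|\lambda|}\tilde\chi_\lambda(g)\tilde\chi_\lambda(h)&=\tfrac14\det(X_{ij}).\label{eq:D2}
\end{align}
\end{theorem}

\begin{proof}
Repeat (\ref{eq:unfold}) with $B$ in place of $A$, and give each zero coordinate of $\mu$ a weight $c>0$. If $n(\mu)$ is the number of zero coordinates, the result is
\begin{align*}
\det(X_{ij}+2c-4)=\sum_{\mu\in\Z^m}c^{n(\mu)}z^{\|\mu\|}x^\mu B_\mu(y)
=\sum_\lambda\Big(\frac c2\Big)^{n(\lambda+\rho)}z^{|\lambda|+\binom m2}B_{\lambda+\rho}(x)B_{\lambda+\rho}(y).
\end{align*}
Indeed, summing row by row gives the entries $P(x_iy_j)+P(x_i/y_j)+2(c-1)$, and $P(x_iy_j)+P(x_i/y_j)=X_{ij}-2$. On the other hand, $B_\mu=0$ unless the $|\mu_i|$ are distinct. Each such $\mu$ is $w(\lambda+\rho)$ for a unique $\lambda$, with one choice of $w$ if $\lambda_m>0$ and two if $\lambda_m=0$. Now $c=\frac12$ gives (\ref{eq:D1}) by (\ref{eq:weylD}), and $c=2$ gives (\ref{eq:D2}).
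\end{proof}

\begin{remark}
Theorem 3.8 of \citet{sepehriA} has $\det(X_{ij})$ on the right, with neither modification. This already fails for $m=1$, where the series tends to $1$ and $X_{11}$ tends to $4$ as $z\to0$. The characters described in the text of that paper are the $\chi_\lambda$, while its displayed formulas (16)--(18) define the $\tilde\chi_\lambda$. Equations (\ref{eq:D1}) and (\ref{eq:D2}) give the correct identity under each reading.
\end{remark}

\section{Discussion}

Given Weyl's formula, the proof of Theorem \ref{thm:B} consists of the display (\ref{eq:unfold}) and the subtraction of two fractions. The Cauchy--Binet route needs an expansion theorem for products of infinite matrices, followed by a sum of four fractions whose numerator has to be factored. In (\ref{eq:unfold}), the sum over $W$ already present in Weyl's formula does the work of that expansion. It also arranges the four fractions into two Poisson kernels, after which the numerator $(1+z)^2+z(u_i+v_j)$ appears in factored form as $r+zab$.

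The grouping of terms into orbits is of the same kind as the one that proves the Cauchy--Binet formula, and it is not new. What the present argument shows is that, when the grouping is done over signed permutations, almost nothing else is needed. It also explains why the determinant occurs. The power $z^{|\lambda|}$ cannot be absorbed into the eigenvalues, as it can for Schur functions. However, $z^{\|\lambda+\rho\|}$ is both invariant under $W$ and a product over coordinates, and these are the only properties of the weight that (\ref{eq:unfold}) uses besides summability.

\end{document}
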